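\documentclass[10pt]{llncs}
\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\SEQUENCE}{\mbox{\sc Sequence}}
\newcommand{\SOFTSEQ}{\mbox{\sc SoftSequence}}
\newcommand{\ATMOSTSEQ}{\mbox{\sc AtMostSeq}}
\newcommand{\AMONG}{\mbox{\sc Among}}
\newcommand{\lift}{\mathit{lift}}

\begin{document}
\pagestyle{plain}

\title{Conditional Lower Bounds for Incremental Propagation\\
of the SEQUENCE and Soft SEQUENCE Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We prove polynomial lower bounds on incremental propagation of the
\SEQUENCE\ constraint and its soft version. The bounds assume the online
matrix-vector (OMv) conjecture, hold for every $\epsilon>0$, and use windows
whose length $k$ grows with the number of variables $n$. In a search that
backtracks, no algorithm can tell whether a \SEQUENCE\ constraint needs any
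pruning in $O(n^{1/5-\epsilon})$ amortized time per assignment or undo. For
the soft constraint, no algorithm can maintain the least violation in
$O(n^{3/2-\epsilon})$ time down a single branch. For the soft constraint
with only upper bounds on the windows, we give a domain consistency
propagator that takes $O(\sqrt{k}\log^3 n)$ time per domain change, and show
that under OMv its exponent is optimal in a search that backtracks.
\end{abstract}

\section{Introduction}

Much of the speed of a constraint solver comes from incremental propagation.
Consecutive nodes of a search tree differ very little, so a propagator can
often repair its previous result. For example, Maher, Narodytska, Quimper and
Walsh~\cite{MNQW} propagate the \SEQUENCE\ constraint in $O(n)$ time per
assignment by repairing a network flow. They also give a propagator for a soft
version of the constraint. They report that it is slow, and that its main step
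is difficult to make incremental. Both networks are very regular, so one might
hope that better data structures would bring the cost of an assignment down to
polylogarithmic time.

In this paper, we show that this is impossible for long windows unless the OMv
conjecture fails. For the hard constraint, we rule out $O(n^{1/5-\epsilon})$
amortized time per operation in a search that backtracks
(Theorem~\ref{t:hard}). For the soft constraint, backtracking is not needed:
we rule out $O(n^{3/2-\epsilon})$ time down one branch
(Theorem~\ref{t:soft}). We complement this by observing that
$n^2\log^{O(1)}n$ expected time suffices (Proposition~\ref{p:planar}).
Finally, for soft constraints with only upper bounds, as in car sequencing, we
prove upper and conditional lower bounds with the same exponent: under
backtracking, the cost of a domain change is essentially $\sqrt{k}$
(Theorems~\ref{t:atmostlower} and~\ref{t:atmostupper}).

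The lower bounds apply to all algorithms, whether or not they use flows, and
allow any polynomial amount of preprocessing. Each concerns a task whose
answer is one bit or one number. They are therefore not caused by the time
needed to write out many prunings.

\section{Background}

A \emph{support} of a constraint is a satisfying assignment that takes each
value from the current domain of its variable. A constraint is
\emph{satisfiable} if it has a support, and \emph{domain consistent}
(\emph{DC}) if each value in each domain occurs in a support. A 0/1 variable
is \emph{free} if both values are in its domain, and \emph{fixed} otherwise.
We write $(a,b]$ for $\{a+1,\ldots,b\}$.

A \emph{search} starts from given initial domains and performs
\emph{operations}. An operation either assigns a free variable, or undoes the
latest assignment still in force. The algorithm must answer after each
operation, before it sees the next. A \emph{branch} is a search with no undo.
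An algorithm takes \emph{amortized time} $\tau$ if it handles any $q$
operations in $n^{O(1)}+O(q\tau)$ time, including preprocessing.

In the OMv problem we are given an $N\times N$ Boolean matrix $M$, and then
$N$ Boolean vectors one at a time. We must output each Boolean product $Mv$
before receiving the next vector. The \emph{OMv conjecture} of Henzinger
{\it et al.}~\cite{HKNS} states that, for every $\epsilon>0$, no algorithm does
this in $O(N^{3-\epsilon})$ time with error probability at most $1/3$. We use
the following standard consequence (cf.~\cite[Theorem 2.2]{HKNS}).

\begin{lemma}\label{l:omv}
Assume the OMv conjecture. Fix integers $a,c\geq1$ and $0<\epsilon\leq1$. No
algorithm, given a $t\times t^a$ Boolean matrix, multiplies it online by any
number $r$ of vectors in $O(t^c+r\,t^{1+a-\epsilon})$ time.
\end{lemma}
\begin{proof}
Take $t=\lfloor N^{1/(a+c)}\rfloor$ and cut an $N\times N$ matrix into
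$O(N^2/t^{1+a})$ submatrices of size $t\times t^a$. Running the algorithm on
each with $r=N$, and combining the outputs, solves OMv in $O(N^3/t^\epsilon)$
time. \qed
\end{proof}

Our lower bounds also cover randomized algorithms that give each answer
correctly with probability $2/3$, since we can take a majority vote over
logarithmically many copies. In the proofs we may assume that $\epsilon$ is
small.

\section{The \SEQUENCE\ Constraint}

Let $X_1,\ldots,X_n$ be 0/1 variables and let $0\leq l\leq u\leq k\leq n$. For
$1\leq w\leq n-k+1$, \emph{window} $w$ consists of $X_w,\ldots,X_{w+k-1}$. We
write $W_w$ for its sum. The constraint $\SEQUENCE(l,u,k,[X_1,\ldots,X_n])$,
due to Beldiceanu and Contejean~\cite{BC}, requires $l\leq W_w\leq u$ for every
window. The \SOFTSEQ\ constraint of~\cite{MNQW} has a further integer variable
$T$ and requires
$$T\ \geq\ \sum_w \max(l-W_w,\ W_w-u,\ 0).$$
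We call the right hand side the \emph{violation}. Its minimum over the current
domains of the $X_i$ is the \emph{least violation}. Enforcing \emph{DC}
removes from the domain of $T$ exactly the values below the least violation.
The case $l=0$ is the soft \ATMOSTSEQ\ constraint, which arises in car
sequencing~\cite{ROADEF}.

Earlier work has concentrated on upper bounds. Down a branch, \emph{DC} on
\SEQUENCE\ was enforced in $O(n^3)$ time by van Hoeve {\it et al.}~\cite{HPRS},
in $O(n^2\log n)$ time by Brand {\it et al.}~\cite{BNQSW}, and in $O(n^2)$ time
by Maher {\it et al.}~\cite{MNQW}. The first two use prefix sums, as we shall.
The soft propagator in~\cite{MNQW} takes $O(n^2\log n\log\log u)$ time per
call. Dalmau~\cite{Dalmau} extended the flow approach to other conjunctions of
\AMONG\ constraints. Bergman {\it et al.}~\cite{BCH} showed that the stronger
notion of MDD consistency is NP-hard to enforce on \SEQUENCE. We know of no
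published polynomial lower bound on the time per operation for the tasks
considered here.

The closest lower bounds are those of Abboud and Dahlgaard~\cite{AD} for
dynamic shortest paths in planar graphs. Following Gavoille
{\it et al.}~\cite{GPPR}, they store a matrix as small perturbations of a grid
with graded weights. We borrow this idea. Their reductions, however, are free
to design the graph and to ask for the distance between far apart nodes. For
\SEQUENCE, the graph is determined by $n$ and $k$, an assignment changes one
weight by one, and only cycles are observed. Selecting a row of the matrix
then takes many operations. We recover this cost by testing a whole family of
parallel paths at once, with one slope for each row. Families of lattice paths
with many slopes are also used in lower bounds for distance
preservers~\cite{CE}. Our construction for the soft constraint is close in
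spirit to the lower bound for the zero prefix sum problem in~\cite{HKNS}. The
extra difficulty is that, down a branch, each variable can be used only once,
and the propagator minimizes over all those not yet used.

\section{A Lower Bound for the \SEQUENCE\ Constraint}\label{s:hard}

We convert a $t\times t^3$ Boolean matrix $M$ into a \SEQUENCE\ constraint on
$\Theta(t^5)$ variables. A search of $O(t^3\log t)$ operations will then
compute $Mv$ for any vector $v$. Let
$$P=4t+2,\qquad R=P^2,\qquad Q=4R,\qquad l=5PR,\qquad u=l+P,$$
and let $k=2l+2PQ=18P^3$ and $n=(R+1)k$.

Cut the variables into \emph{rows} $0,\ldots,R$ of length $k$. Each row
consists of a \emph{left pad} of length $l$, then $Q$ \emph{blocks} of length
$2P$, then a \emph{right pad} of length $l$. For $0\leq q\leq Q$, the
\emph{corner} $(p,q)$ is the point of row $p$ that comes after the left pad and
$q$ blocks. Its \emph{column} is $q$ and its \emph{phase} is $(p+q)\bmod P$. A
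\emph{right step} crosses a block, from $(p,q)$ to $(p,q+1)$. A \emph{down
step} goes from $(p,q)$ to $(p+1,q)$. A step, or a block, has the phase of the
corner where it starts.

\subsubsection{Storing the matrix.}
There are $R(P-1)/2\geq t^3$ corners $(p,q)$ of phase 0 with $P\leq p<R$,
$R\leq q<2R$ and $q$ odd. Choose $t^3$ of them, one for each column $j$ of $M$,
and call them \emph{switches}. The \emph{stem} of a switch $(p,q)$ consists of
the corners $(p-P+y,q)$ for $1\leq y\leq P$. We call this corner number $y$ of
the stem. Its phase is $y\bmod P$, and corner number $P$ is the switch itself.
Stems are disjoint and avoid rows $0$ and $R$. Since they lie in odd columns,
a block has at most one end on a stem.

Each block in rows $1,\ldots,R-1$ has a \emph{capacity}. A block of phase $x$
has capacity $2x$, with the following adjustments for each switch $j$:
\begin{itemize}
\item For $1\leq i\leq t$, we subtract $M_{ij}$ from the capacity of the block
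that ends at corner number $2i+1$ of the stem. We add $M_{ij}$ to the capacity
of the block that starts there.
\item The block that starts at the switch has capacity 1 rather than 0.
\end{itemize}
In a block of capacity $c$, the first $c$ variables are initially free and the
others are fixed to 0. The left pad of row 0 is fixed to 0, except for $X_1$.
All remaining variables are initially free.

A vector $v$ is represented by a set of assignments $V$. For each $j$ with
$v_j=1$, it assigns 0 to the one free variable in the block that starts at
switch $j$. This lowers the capacity of that block to 0.

\subsubsection{Selecting a row of the matrix.}
For $1\leq i\leq t$, define a function on corners by
$$\phi_i(p,q)=4iq-\sum_{y=0}^{p+q-1}\max\bigl(0,\ 4i-2(y\bmod P)\bigr).$$
A right step of phase $x$ increases $\phi_i$ by $\min(4i,2x)$. A down step of
phase $x$ decreases it by $\max(0,4i-2x)$. For example, $t=2$ gives the
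following changes:
$$
\begin{array}{l|rrrrrrcr}
\mbox{phase} & 0&1&2&3&4&5&\ \cdots&9\\ \hline
\mbox{unadjusted capacity}\ & 0&2&4&6&\ \ 8&\ 10&\ \cdots&\ 18\\
\phi_1,\ \mbox{right step} & 0&2&4&4&4&4&\ \cdots&4\\
\phi_1,\ \mbox{down step} & -4&-2&0&0&0&0&\ \cdots&0\\
\phi_2,\ \mbox{right step} & 0&2&4&6&8&8&\ \cdots&8\\
\phi_2,\ \mbox{down step} & \ -8&\ -6&\ -4&\ -2&0&0&\ \cdots&0
\end{array}
$$
Thus $\phi_i$ uses the whole unadjusted capacity of the right steps up to phase
$2i$, and is constant on the down steps from phase $2i$ onwards.

Row $i$ of $M$ is selected by the following set of assignments $A_i$:
\begin{itemize}
\item In each block of row 0, of phase $x$ say, all variables after the first
$\min(4i,2x)$ are assigned 0.
\item In each block of row $R$, of phase $x$ say, the first $\min(4i,2x)$
variables are assigned~1.
\item In the left pad of row $R$, the first $PR+\phi_i(R,0)$ variables are
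assigned 1.
\end{itemize}
All these numbers are monotone in $i$. Hence each assignment belongs to $A_i$
for a prefix or a suffix of the indices $1,\ldots,t$.

\begin{lemma}\label{l:hit}
If $(Mv)_i=1$, then $X_1=0$ has no support after the assignments $V\cup A_i$.
\end{lemma}
\begin{proof}
Consider any support. Let $G(p,q)$ be the number of ones in row $p$ before the
corner $(p,q)$, and let $g(p,q)=G(p,q)-Pp$. Row $p$ is a window, so it has at
least $l$ ones. The window between $(p,q)$ and $(p+1,q)$ has at most $l+P$
ones. Therefore $G(p+1,q)\leq G(p,q)+P$. If we give down steps capacity 0, it
follows that no step increases $g$ by more than its capacity. Moreover, $A_i$
ensures that, for all $q$,
\begin{equation}\label{e:ends}
g(0,q)\leq X_1+\phi_i(0,q),\qquad g(R,q)\geq\phi_i(R,q).
\end{equation}
Define the \emph{slack} of a path to be its total capacity minus the increase
of $\phi_i$ along it. We exhibit a path of slack $-1$ from row 0 to row $R$,
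with all its right steps in rows $1,\ldots,R-1$. By~(\ref{e:ends}), this gives
$X_1\geq1$.

A \emph{move} starts at a corner of phase 0, takes $s$ right steps, and then
takes $P-s$ down steps. It is \emph{short} if $s=2i$ and \emph{long} if
$s=2i+1$. With unadjusted capacities, every step of such a move has slack 0.
Choose $j$ with $M_{ij}=v_j=1$. Our path arrives at switch $j$ by a long move
and leaves it by a long move. We extend it in both directions by short moves,
and keep the part from its last corner in row 0 to its first corner in row
$R$. This does not cut any run of right steps. As $s\leq P-s$, the path
extends at most $R$ columns to the left of the switch and at most $R+P$ to the
right. It thus stays within columns $0,\ldots,Q$.

It remains to add up the adjustments. Every move starts in an even column,
apart from the one that leaves switch $j$, whose first block now has capacity
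0. So blocks of phase 0 contribute nothing. Where a run of right steps passes
through a stem, the adjustments on the two sides cancel. Only one run ends in
an odd column. It ends at corner number $2i+1$ of the stem of $j$, and
contributes $-M_{ij}=-1$. \qed
\end{proof}

\begin{lemma}\label{l:miss}
If $(Mv)_i=0$, then after any subset of the assignments $V\cup A_i$, the
constraint has a support with $X_1=0$ and is DC.
\end{lemma}
\begin{proof}
We first correct $\phi_i$ on the stems. At corner number $y$ of the stem of
$j$, let
$$\psi=\begin{cases}
M_{i'j}&\mbox{if $y=2i'+1$ with $1\leq i'<i$,}\\
M_{ij}&\mbox{if $2i+1\leq y\leq P$.}
\end{cases}$$
Let $\psi=0$ at all other corners, and put $h=\phi_i-\psi$.

A right step of phase $x$ never decreases $h$. Indeed, $\psi$ can be 1 at its
end only if $x\geq2$, and then $\phi_i$ increases by at least 4. In rows
$1,\ldots,R-1$, the increase of $h$ is also at most the capacity that remains
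after $V$:
\begin{itemize}
\item If $x>2i$, the increase is at most $4i+1$, and the capacity is at least
$2x-1\geq4i+1$.
\item If $1\leq x\leq2i$, the change in $-\psi$ equals the adjustment of the
block. So the increase equals the capacity.
\item If $x=0$, the increase is $M_{ij}$ when the step starts at a switch $j$,
and is 0 otherwise. As $(Mv)_i=0$, we have $v_j=0$ whenever $M_{ij}=1$.
\end{itemize}
On a down step of phase $x$, the value of $\psi$ can decrease only if $x<2i$,
and then $\phi_i$ decreases by at least 2. So a down step changes $h$ by an
amount between $-(4t+1)$ and 0.

\smallskip\noindent\emph{A support.}
Let $G(p,q)=h(p,q)+Pp$. Then $G(0,0)=0$, right steps do not decrease $G$, and
\begin{equation}\label{e:down}
1\leq G(p+1,q)-G(p,q)\leq P.
\end{equation}
Also $0\leq G\leq4tQ+PR<l$. In row $p$, put $G(p,0)$ ones in the left pad,
$G(p,q+1)-G(p,q)$ ones in the block that starts at $(p,q)$, and $l-G(p,Q)$ ones
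in the right pad. In every pad and block, put the ones first. This assignment
respects the initial domains, $V$ and $A_i$. It has $X_1=0$, and exactly $l$
ones in each row.

For $0\leq p<R$ and $0\leq c\leq k$, let $d(p,c)$ be the number of ones among
the first $c$ variables of row $p+1$, minus the same number for row $p$. Window
$pk+c+1$ has sum $l+d(p,c)$. Now $d(p,c)$ is monotone in $c$ within each pad and
block. It is 0 at $c=0$ and $c=k$, and lies between 1 and $P$ at the corners
by~(\ref{e:down}). Hence $0\leq d(p,c)\leq P$, and we have a support.

Let $a_p=G(p,0)$, and let $e_p$ be the position in row $p$ of its last one.
By~(\ref{e:down}), $a_p<a_{p+1}$ and $e_{p+1}<e_p$. Since the ones come first
in each pad, we get
\begin{equation}\label{e:zero}
d(p,c)=0\quad\mbox{iff}\quad c\leq a_p\ \mbox{ or }\ c\geq e_p.
\end{equation}
In every row $p$, the variable in position $a_p+1$ is free and takes the value
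0. The variable in position $e_p$ is free and takes the value 1.

\smallskip\noindent\emph{Domain consistency.}
Let $S_0,\ldots,S_n$ be the prefix sums of this support. Each bound on a window
or on a variable has the form $S_b-S_a\leq\gamma$ with $\gamma$ an integer. Form
a graph on the nodes $0,\ldots,n$ with an arc $a\to b$ for each bound that
holds with equality. If we subtract one from $S$ on all nodes reachable from a
given node, then all bounds still hold. A free variable gives exactly one arc
$a\to b$. If this arc is on no cycle, then subtracting one on the nodes
reachable from $b$ yields a support for the other value of the variable. A
simple cycle that uses only variable arcs consists of the two arcs of a fixed
variable. It therefore suffices to show that no cycle contains a window arc.

Call the node $pk+c$ \emph{inner} if $a_p<c<e_p$, and call all other nodes
\emph{outer}. The inner nodes form one interval in each row, which includes all
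corners of that row. The outer nodes form the gaps around these intervals. An
upper bound on a window gives an arc $pk+c\to(p+1)k+c$ only if $d(p,c)=P$.
By~(\ref{e:zero}), its tail is inner. A lower bound gives the opposite arc only
if $d(p,c)=0$, and then both its ends are outer. A variable arc from an outer
node to an inner node would require position $a_p+1$ to take the largest value
in its domain, or position $e_p$ to take the smallest. Neither is the case.

So no arc leads from an outer node to an inner node, and each cycle is entirely
inner or entirely outer. Its variable arcs stay within an interval or a gap. On
an inner cycle, every window arc would lead to a later interval. On an outer
cycle, every window arc would lead to an earlier gap. Hence no cycle contains a
window arc. \qed
\end{proof}

\begin{theorem}\label{t:hard}
Assume the OMv conjecture and let $\epsilon>0$. No algorithm can report, after
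each operation of a search, whether a \SEQUENCE\ constraint is DC in amortized
time $O(n^{1/5-\epsilon})$. This holds even if every negative answer is
followed at once by an undo. The same is true of reporting whether the
constraint is satisfiable.
\end{theorem}
\begin{proof}
Build a balanced binary tree with leaves $1,\ldots,t$. Store each assignment in
$\bigcup_iA_i$ at the roots of the maximal subtrees all of whose leaves $i$
have that assignment in $A_i$. These leaves form a prefix or a suffix, so each
assignment is stored $O(\log t)$ times. The tree thus holds $O(k\log t)$
assignments. Those on the path from the root to leaf $i$ are exactly $A_i$.

Given $v$, make the assignments $V$ and traverse the tree depth first. Make the
assignments stored at a node on entering it, and undo them on leaving it. We
treat $V$ as stored at the root. Suppose the constraint is reported not to be
\emph{DC}. By Lemma~\ref{l:miss}, $(Mv)_i=1$ for every leaf $i$ of the current
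subtree, so we record this and leave the subtree. If instead we complete the
assignments at leaf $i$ and the constraint is \emph{DC}, then $(Mv)_i=0$ by
Lemma~\ref{l:hit}, since $X_1$ is free.

This computes $Mv$ and restores the initial domains in $O(t^3\log t)$
operations. As $n=\Theta(t^5)$, the time per vector is
$O(t^{4-5\epsilon}\log t)$, contrary to Lemma~\ref{l:omv}. For satisfiability,
fix $X_1=0$ in the initial domains and use the same search. \qed
\end{proof}

A \emph{DC} propagator has answered the first question as soon as it prunes a
value, fails, or returns without pruning. Theorem~\ref{t:hard} therefore bounds
the work that it does up to its first pruning. The instances have
$k=\Theta(n^{3/5})$ and $u-l=\Theta(n^{1/5})$.

\section{Soft \SEQUENCE\ Constraint}\label{s:soft}

For the soft constraint we obtain a larger exponent, without backtracking. We
store the matrix in the window sums themselves, and read it from second
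differences of the least violation.

Let $M$ be a $t\times t$ Boolean matrix with $t\geq2$. Let $H=3t+3$,
$m=20t^2$, $k=20m$ and $n=3k-1$, so that there are $40m$ windows. We define a
\emph{profile} $E_1,\ldots,E_{40m}$ as follows:
\begin{itemize}
\item $E_w=H$ on $(0,12m]\cup(28m,40m]$. We call these windows \emph{high}.
\item $E_{12m+d}=E_{28m-d}=H-d$ for $0\leq d\leq H$. These are the two
\emph{ramps}.
\item The interval $(19m,20m]$ contains $t$ \emph{hills}. Hill $j$ is the
sequence $1,2,\ldots,H,\ldots,2,1$, in which each $2i$ with $M_{ij}=1$ is
written twice on the way up. Each hill has its own run of $t+1$ zeros on either
side. After all these comes a \emph{final run} of $3t^2+1$ zeros. The total
length is at most $12t^2+7t+1\leq m$.
\item All other $E_w$ are 0. This includes the $13m$ windows in
$(13m,19m]\cup(20m,27m]$, which we call \emph{low}.
\end{itemize}
An index $w$ is \emph{spare} if $w$ and $w+1$ lie in the same one of the runs
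of zeros in the third item.

The window sums follow the profile, up to an additive constant, iff
$$X_{w+k}-X_w=E_{w+1}-E_w\qquad(1\leq w<2k).$$
The right hand side is always $-1$, 0 or 1. It is non-zero only for $w$ in
$[12m,13m)$, $(19m,20m)$ or $(27m,28m)$, and these ranges are disjoint modulo
$k$. So each residue class has at most one non-zero equation, and there is a
0/1 solution. A class with no non-zero equation is constant. We give it the
value 1 if its residue is in $(10m,11m]$, and 0 otherwise. We call the result
the \emph{reference assignment}.

In the reference assignment, $X_w=X_{w+k}=0$ for every spare $w$, and $X_p=1$
for every $p\in(30m,31m]$. These variables are initially free. All others are
fixed to their reference values. The search only ever assigns a variable the
opposite of its reference value, and we update the reference assignment
accordingly. From now on, $W_w$ denotes a window sum of the current reference
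assignment. The search uses two kinds of step:
\begin{itemize}
\item A \emph{drop} assigns 0 to the first free $X_p$ with $p\in(30m,31m]$.
This subtracts one from the windows in $(p-k,p]$, which include
$(11m,30m]$.
\item For spare $\alpha$ and $\beta$, $\lift(\alpha,\beta)$ assigns 1 to
$X_{\alpha+k}$ and $X_\beta$. This adds one to the windows in
$(\alpha,\alpha+k]$, and one to those in $(0,\beta]$.
\end{itemize}
So a lift adds one to each window in $(0,39m]$, with two exceptions. If
$\alpha<\beta$, the windows in $(\alpha,\beta]$ gain two. If $\beta<\alpha$,
those in $(\beta,\alpha]$ gain nothing.

To \emph{raise} a hill, we apply $\lift(\alpha,\beta)$, where $\alpha$ and
$\beta$ are unused spare indices in the runs to its left and right. To
\emph{lower} it again, we apply $\lift(\beta,\alpha)$. Let $r_w=1$ for
$w\in(\alpha,\beta]$ while the hill is raised, and $r_w=0$ otherwise. A
\emph{plain lift} is $\lift(w,w)$, where $w$ is the first unused spare index in
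the final run.

Given an integer $\theta_0$ with $0<\theta_0<H$, we set $u=W_1-H+\theta_0$,
using the initial value of $W_1$. Since $m\leq W_1\leq k$, we have $0<u<k$. Let
the \emph{level} $\theta$ be $\theta_0$ plus the number of drops minus the
number of lifts. After every step,
\begin{align}
W_w-u&=E_w+r_w-\theta&&\mbox{for $w\in(11m,30m]$,}\label{e:mid}\\
W_w-u&\geq H-\max(\theta,\theta_0)&&\mbox{for high $w$.}\label{e:high}
\end{align}
For~(\ref{e:high}), note that a high window up to $39m$ gains one from every
lift, and a later window is never affected by a drop.

Now suppose $\theta=2i+1$ with $1\leq i\leq t$, and that the raised hills are
those with $v_j=1$. We count the windows with $W_w=u$. There is one on each
ramp, there are two on each hill that is not raised, and there are $2+M_{ij}$
on each raised hill $j$. There are no others. Their number is therefore
\begin{equation}\label{e:count}
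Z_i=2t+2+\sum_jM_{ij}v_j.
\end{equation}

The purpose of the high and low windows is to stop the propagator from
improving on the reference assignment.

\begin{lemma}\label{l:opt}
Let $l=u$. If $0<\theta<H$, then the reference assignment has the least
violation.
\end{lemma}
\begin{proof}
The violation is $\sum_w|W_w-u|$. Let $\sigma_w$ be the sign of $W_w-u$, and
let $s_p$ be the sum of $\sigma_w$ over the at most $20m$ windows that contain
$X_p$. By~(\ref{e:mid}) and~(\ref{e:high}), $\sigma_w=1$ on high windows and
$\sigma_w=-1$ on low windows. For spare $w$, the variable $X_w$ lies in $12m$
high windows, and $X_{w+k}$ lies in at least $11m$. So $s_p>0$ for every free
$X_p$ with reference value 0. A free $X_p$ with reference value 1 lies in all
$13m$ low windows, so $s_p<0$. Let $X$ be the reference assignment, and $X'$
any assignment from the current domains, with window sums $W'_w$. Then
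$$\sum_w|W'_w-u|-\sum_w|W_w-u|\ \geq\ \sum_w\sigma_w(W'_w-W_w)
\ =\ \sum_ps_p(X'_p-X_p),$$
and each term of the last sum is non-negative. \qed
\end{proof}

\begin{theorem}\label{t:soft}
Assume the OMv conjecture and let $\epsilon>0$. No algorithm can maintain the
least violation of a \SOFTSEQ\ constraint down a branch in
$O(n^{3/2-\epsilon})$ total time, even after polynomial preprocessing. Hence no
propagator maintains DC in this time. This holds even if $l=u$, $n<3k$, and no
value of any $X_i$ is ever pruned.
\end{theorem}
\begin{proof}
Take $l=u$ and $\theta_0=2$. Give $T$ the domain $\{0,\ldots,nk\}$. Then
\emph{DC} prunes no $X_i$, and makes the smallest value of $T$ equal to the
least violation.

We process a vector $v$ as follows. For each $j$ with $v_j=1$, raise hill $j$
and make one drop. The level is now 2. Make $2t$ further drops, and record the
least violation $c_\theta$ at each level $\theta=2,\ldots,2t+2$. Then lower the
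raised hills, and make plain lifts until the level is 2 again. This uses at
most $3t$ drops, at most $2t$ plain lifts, and at most one spare index on each
side of each hill. There are thus enough free variables to process $t$ vectors
on one branch.

By Lemma~\ref{l:opt}, $c_\theta$ is the violation of the reference assignment.
Consider $c_{2i}-2c_{2i+1}+c_{2i+2}$. The two drops involved assign consecutive
variables $X_p$ and $X_{p+1}$. Only windows $p-k+1$ and $p+1$ contain exactly
one of them. Both are high, so they contribute $1$ and $-1$. A window that
contains both contributes 2 if its sum is $u$ at level $2i+1$, and 0 otherwise.
Every window counted in~(\ref{e:count}) contains both. Hence
$$c_{2i}-2c_{2i+1}+c_{2i+2}=2Z_i,$$
which gives us $(Mv)_i$.

As $n=\Theta(t^2)$, we multiply $M$ by $t$ vectors in $O(t^{3-2\epsilon})$ time.
By logging memory writes, we can return to the preprocessed state within the
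same time and start on the next $t$ vectors. This contradicts
Lemma~\ref{l:omv}. \qed
\end{proof}

Maher {\it et al.} found that their soft propagator spends most of its time on
the shortest paths used to prune the $X_i$. Theorem~\ref{t:soft} shows that
there is already a polynomial barrier to maintaining the cost of the flow. In
the other direction, later results on planar graphs speed up each call of their
propagator by a factor of almost $n$.

\begin{proposition}\label{p:planar}
DC can be enforced on \SOFTSEQ\ in $n\log^{O(1)}n$ expected time, and hence in
$n^2\log^{O(1)}n$ expected time down a branch.
\end{proposition}
\begin{proof}
We use a compact form of the network in~\cite{MNQW}. Let $N=n-k+1$ and take
nodes $0,\ldots,N$. The variable $X_p$ is an edge of cost 0 from $\min(p,N)$ to
$\max(p-k,0)$, whose flow must lie in the domain of $X_p$. Window $w$ is an
edge of cost 0 from $w-1$ to $w$, whose flow must lie between $l$ and $u$,
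together with an edge of cost 1 and capacity $k$ in each direction. In a
circulation, the net flow from $w-1$ to $w$ is the sum of window $w$. So the
minimum cost is the least violation. As in~\cite{MNQW}, the extra cost of
giving a free variable its other value is the length of a shortest cycle
through its edge in the residual graph. These numbers determine all prunings.

The network is planar. To see this, wind the path $1-k,\ldots,n$ around a
cylinder with $k$ nodes per turn, and draw each edge $(p,p-k)$ parallel to the
axis. Then contract the subpaths $1-k,\ldots,0$ and $N,\ldots,n$. A minimum
cost flow in a planar network with $O(n)$ edges and polynomially bounded
integer data can be found in $n\log^{O(1)}n$ expected time~\cite{Dong}. In a
planar digraph with no negative cycle, the shortest cycle lengths through all
edges can be found in $O(n\log^3n)$ time~\cite[Lemma 25]{KS}. \qed
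\end{proof}

\section{Soft \ATMOSTSEQ\ Constraint}

When $l=0$, the violation is least when every free variable takes the value 0.
In this section, let $W_w$ be the window sums of that assignment and let $c$ be
its violation. Let $N_p$ be the number of windows that contain $X_p$ and have
$W_w\geq u$. Giving a free $X_p$ the value 1 increases the least violation by
$N_p$. To enforce \emph{DC}, we therefore remove the values below $c$ from the
domain of $T$, and remove 1 from each free $X_p$ with $c+N_p>\max(T)$. These
removals do not change any $W_w$. So it suffices to maintain $c$, and a free
variable for which $N_p$ is largest.

Down a branch this is easy, since each $W_w$ reaches $u$ at most once. One
segment tree with range addition detects these events, and a second holds the
$N_p$. The total time is $O(n\log n)$, so Theorem~\ref{t:soft} does not extend
to $l=0$. With backtracking, however, the cost per operation becomes
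polynomial.

\begin{theorem}\label{t:atmostlower}
Assume the OMv conjecture and let $\epsilon>0$. No algorithm can maintain the
least violation of a soft \ATMOSTSEQ\ constraint during a search in amortized
time $O(k^{1/2-\epsilon})$, even if $n<3k$.
\end{theorem}
\begin{proof}
Use the construction of Section~\ref{s:soft} with $l=0$ and $\theta_0=3t+2$,
but fix $X_p=1$ for $p\in(30m,31m]$. Every free variable now has reference
value 0, so the reference assignment has the least violation. Given $v$, raise
the hills with $v_j=1$. The level is still at least $2t+2$. Make plain lifts
until the level is 2, recording the least violation $c_\theta$ at each level.
Then undo everything.

The two lifts from level $2i+2$ to level $2i$ add one to the windows in
$(0,w+k]$ and in $(0,w+k+1]$ respectively, for some spare $w$. Window $w+k+1$
is high. Since the violation is now the sum of the terms $\max(W_{w'}-u,0)$, we
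get $c_{2i+2}-2c_{2i+1}+c_{2i}=Z_i+1$. Thus $O(t)$ operations give $Mv$. As
$k=\Theta(t^2)$, they take $O(t^{2-2\epsilon})$ time, contrary to
Lemma~\ref{l:omv}. \qed
\end{proof}

We now match this exponent. A \emph{domain change} is an assignment, a pruning
of some $X_p$, a change to $\max(T)$, or the undoing of one of these.

\begin{theorem}\label{t:atmostupper}
After $O(n\log^3n)$ preprocessing time, DC can be maintained on a soft
\ATMOSTSEQ\ constraint in $O(\sqrt{k}\log^3n)$ time per domain change.
\end{theorem}
\begin{proof}
Split the indices $1,\ldots,n$ into \emph{groups} of $B=\lceil\sqrt{k}\,\rceil$
consecutive indices, the last possibly shorter. The group $(\alpha,\alpha+B]$
has two ranges of windows, $(\alpha,\alpha+B]$ and $(\alpha-k,\alpha+B-k]$. We
ignore indices that are not windows. The group stores the sums $\hat W_w$ that
these windows had when it was last built. It also stores the amounts $x$ and
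$y$ that have since been added to the whole of the first and second range. For
$p$ in the group we have $N_p=N_\alpha+f(p,x,y)$, where $N_0=0$ and
$$f(p,x,y)=\bigl|\{w\in(\alpha,p]:\hat W_w+x\geq u\}\bigr|
-\bigl|\{w\in(\alpha-k,p-k]:\hat W_w+y\geq u\}\bigr|.$$

We first show how to find, for any $x$ and $y$, a free $X_p$ in the group that
maximizes $f$. Build a balanced binary tree over the group. Each node stores
the sorted values of $\hat W_w$, and those of $\hat W_{w-k}$, for its indices
$w$. This lets us evaluate $f$ in $O(\log^2n)$ time.

Consider a node with $s$ indices, both of whose children contain a free
variable. For indices $p<p'$ of this node, $f(p',x,y)-f(p,x,y)$ is
non-decreasing in $x$ and non-increasing in $y$. It depends on $x$ only through
comparisons with the at most $s$ numbers $u-\hat W_w$ of the node, and
similarly for $y$. The right child contains a maximizer for this node iff it
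has a free $X_{p'}$ for which the difference is non-negative for every free
$X_p$ of the left child. This condition is therefore described by a Boolean
table, with at most $s+1$ rows and columns, that is monotone in each direction.
We store only the staircase that separates its true and false entries. A query
descends the tree, making one binary search in a staircase at each such node,
and takes $O(\log^2n)$ time. We find the staircases bottom up. Walking along
one takes $O(s)$ queries to the two children. So building a group takes
$O(B\log^3n)$ time.

We keep $N_\alpha$ for each group, and keep the largest $N_p$ of a free variable
in each group in a heap. A change to the domain of $X_j$ adds the same amount,
$-1$, 0 or 1, to all windows in $(j-k,j]$. It affects only the $O(\sqrt{k})$
groups that meet $(j-k,j+k]$. We rebuild the group that contains $j$, and the
$O(1)$ groups that have a partly covered range. In the others, we only update
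$x$ and $y$. We then go through the affected groups from left to right,
updating the heap and using $N_{\alpha+B}=N_\alpha+f(\alpha+B,x,y)$. The value
$N_\alpha$ of the first of them is unchanged. When $X_j$ is assigned 1, we add
the old value of $N_j$ to $c$, and we subtract it again on the undo. All this
takes $O(\sqrt{k}\log^3n)$ time. Comparing the top of the heap with
$\max(T)-c$ gives the next value to prune, or shows that there is none. \qed
\end{proof}

\section{Conclusion}

We have shown that, under the OMv conjecture and for long windows, the
propagators of Maher {\it et al.} cannot be improved to subpolynomial time per
operation. With backtracking, deciding whether a \SEQUENCE\ constraint needs
pruning has amortized exponent at least $1/5$. Down a branch, the exponent for
\emph{DC} on the soft constraint lies between $3/2$ and $2$. For the soft
\ATMOSTSEQ\ constraint with backtracking, the exponent of $k$ per domain change
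is exactly $1/2$. As this constraint takes only $O(n\log n)$ time down a
branch, the customary analysis of one branch can understate the cost per
operation by a polynomial factor.

We have not shown that the first two lower bounds are tight. In addition,
Theorem~\ref{t:hard} relies on backtracking, and gives no superlinear bound for
the hard constraint down a single branch. It would be interesting to close the
gap between $n^{1/5}$ and $n$ per operation for \SEQUENCE, and to know whether
\SOFTSEQ\ can be propagated in $O(n^{2-\epsilon})$ time down a branch for some
$\epsilon>0$.

\end{document}
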